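\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\Q}{\mathcal Q}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A quadratic bound on the number of minimal Ger\v{s}gorin sets that determine an equimodular spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider all complex tensors of order $m$ and dimension $n$ with a given diagonal and given off-diagonal moduli. The set of their eigenvalues is a canonical intersection of inclusion sets, one of which is the minimal Ger\v{s}gorin set. For matrices this is the intersection over $n!$ permutations found by Levinger and Varga in 1966. We prove that only $O(D^2)$ of the sets are needed, where $D=n(m-1)^{n-1}$ and the implied constant is absolute. For matrices, and for semi-symmetric tensors of every order, the largest number needed is $\Theta(n^2)$. In these two cases a sufficient list of $O(n^2)$ permutations can be computed in polynomial time from Gaussian rational entries. For general tensors with $m\ge3$ and $n\ge4$, as many as $D^2/(n^4(m-1)^6)$ sets may be needed. For symmetric tensors with $m\ge3$, one suffices.
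\end{abstract}

\section{Introduction}

Throughout, $m,n\ge2$, $d=m-1$, $N=\{1,\ldots,n\}$, and $\C^{[m,n]}$ is the space of complex tensors $\A=(a_{i_1\cdots i_m})$ with indices in $N$. We write an entry as $a_{it}$, where $i\in N$ is its \emph{row} and $t=(i_2,\ldots,i_m)\in N^d$ is its \emph{position}. Put
\[
x^t=x_{i_2}\cdots x_{i_m},\qquad (\A x^d)_i=\sum_{t\in N^d}a_{it}x^t .
\]
Entrywise moduli, powers and products of tensors or vectors are denoted by $|\cdot|$, $(\cdot)^{[p]}$ and $\circ$, and $\I$ is the identity tensor. The spectrum $\sigma(\A)$ consists of the $\lambda\in\C$ for which $\A x^d=\lambda x^{[d]}$ has a complex solution $x\ne0$. These numbers are the roots of a characteristic polynomial \cite{Qi} of degree
\[
D=nd^{\,n-1}.
\]
The tensor is \emph{semi-symmetric} if $a_{it}$ is unchanged when $t$ is rearranged, and \emph{symmetric} if all $m$ indices may be rearranged. Every matrix is semi-symmetric.

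Inclusion theorems of Ger\v{s}gorin type use only the diagonal entries and the moduli of the other entries. The tensors that share these data with $\A$ form the \emph{equimodular set} $\Omega(\A)$. Thus the union $\sigma(\Omega(\A))$ of their spectra is the best inclusion set that the data permit. Allowing smaller off-diagonal moduli gives the extended equimodular set $\hat\Omega(\A)$.

For a nonnegative tensor $\W=(w_{it})$ and a vector $x\ge0$, let
\[
h_{it}(\W,x)=w_{it}x^t-\sum_{t'\ne t}w_{it'}x^{t'} .
\]
If this number is positive, we say that $t$ \emph{dominates} row $i$ at $x$. A \emph{transversal} is a choice $\tau=(t_1,\ldots,t_n)$ of one position in each row. It is \emph{dominant} for $\W$ if the vector $h_\tau(\W,x)=(h_{it_i}(\W,x))_{i\in N}$ is positive for some $x>0$. We regard a permutation $\pi$ of $N$ as the transversal with $t_i=(\pi(i),\ldots,\pi(i))$, and set
\[
\Gamma^\pi(\A)=\{z\in\C:\ \pi\text{ is not dominant for }|z\I-\A|\}.
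\]
The identity permutation gives the minimal Ger\v{s}gorin set $\Gamma^R(\A)$. Varga \cite{V65} introduced it for matrices. Li and Li \cite{LL} carried it over to tensors and proved the following.

\begin{theorem}[\cite{LL}]
For every $\A\in\C^{[m,n]}$,
\[
\partial\Gamma^R(\A)\subseteq\sigma(\Omega(\A))\subseteq\sigma(\hat\Omega(\A))=\Gamma^R(\A).
\]
\end{theorem}

As they point out, $\sigma(\Omega(\A))$ may have further boundaries inside $\Gamma^R(\A)$. For matrices these are described by a theorem of Levinger and Varga, which is the spectral form of the Camion--Hoffman theorem \cite{CH}; see also \cite[Chapter 4]{V04}.

\begin{theorem}[\cite{LV}]\label{th:LV}
For every complex $n\times n$ matrix $A$,
\[
\sigma(\Omega(A))=\bigcap_{\pi}\Gamma^\pi(A),
\]
where $\pi$ runs over all permutations of $N$.
\end{theorem}

Call $\pi$ \emph{nontrivial} if $\Gamma^\pi\ne\C$. The usefulness of Theorem \ref{th:LV} depends on how many nontrivial permutations there are. A dominant permutation is the unique maximizer of $\prod_i w_{i\pi(i)}$. Hence a nontrivial permutation is determined by its fixed points, and there are at most $2^n-n$ of them. We believe that this bound goes back to Engel \cite{En}, and we know of no subexponential one. We shall determine the true order of growth, and study the same question for tensors.

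For tensors, permutations alone do not suffice. For example, let $m=3$, $n=2$ and $a_{112}=a_{211}=a_{222}=1$, with all other entries zero. Then $0$ lies in both sets $\Gamma^\pi(\A)$ but not in $\sigma(\Omega(\A))$. The appropriate index set is obtained as follows. A \emph{null vector} of a tensor $\Q$ is a solution $x\ne0$ of $\Q x^d=0$. A nonnegative tensor $\W$ is \emph{regular} if no $\Q$ with $|\Q|=\W$ has a null vector. Multiplying rows by unimodular numbers does not change null vectors, so $z\notin\sigma(\Omega(\A))$ if and only if $|z\I-\A|$ is regular.

\begin{definition}
For $u\in\R^n$, $u\ge0$, let $\A_u$ be $|\A|$ with its diagonal replaced by $u$. A \emph{chamber} of $\A$ is a connected component $\mathfrak c$ of $\{u\ge0:\A_u\text{ is regular}\}$. Put
\[
\Gamma^{\mathfrak c}(\A)=\{z\in\C:\ (|z-a_{i\cdots i}|)_{i\in N}\notin\mathfrak c\},
\]
and let $\kappa(\A)$ be the number of chambers with $\Gamma^{\mathfrak c}(\A)\ne\C$.
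\end{definition}

By construction,
\begin{equation}\label{eq:int}
\sigma(\Omega(\A))=\bigcap_{\mathfrak c}\Gamma^{\mathfrak c}(\A).
\end{equation}
The sets on the right have disjoint complements, so exactly $\kappa(\A)$ of them are needed. We show in Section 2 that $\Gamma^R(\A)$ is one of them, and that for semi-symmetric tensors the needed sets are exactly the $\Gamma^\pi(\A)$ with $\pi$ nontrivial.

Our main result, Theorem \ref{th:main}, is that
\[
\kappa(\A)\le CD^2\quad\text{for all }\A,\qquad
\kappa(\A)\le Cn^2\quad\text{for semi-symmetric }\A,
\]
with an absolute constant $C$. In Section 4 we show that the second bound is sharp up to its constant for every $m$. In particular, the maximum number of nontrivial permutations in Theorem \ref{th:LV} is $\Theta(n^2)$. For $m\ge3$ and $n\ge4$ we construct tensors with $\kappa(\A)\ge D^2/(n^4d^6)$, whereas $\kappa(\A)=1$ for symmetric tensors with $m\ge3$. Section 5 treats semi-symmetric tensors with Gaussian rational entries, for which a sufficient list of $O(n^2)$ permutations is found in polynomial time.

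To prove the upper bound, we square the moduli of the entries of $z\I-\A$ and give them random signs. The determinant then defines a random real curve of degree at most $2D$. On average, a path joining points that belong to different chambers meets at least $1/2$ of an arc of this curve. Polynomial partitioning \cite{GK} shows that this is impossible if there are many more than $D^2$ such chambers. This last step is modeled on the construction of spanning trees with low crossing number by Kaplan, Matou\v{s}ek and Sharir \cite{KMS}.

\section{Chambers and their signatures}

This section attaches to each regular tensor a topological invariant that distinguishes the chambers. Let $\Delta=\{x\in\R^n:x\ge0,\ \sum_jx_j=1\}$, and let $\partial\Delta$ be its relative boundary. We begin with two elementary lemmas. The first is the classical polygon argument, which in the theory of amoebas is the lopsidedness test \cite{Pu}.

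\begin{lemma}\label{le:polygon}
A nonnegative tensor is regular if and only if at every $x\in\Delta$ some row is dominated. The regular tensors form a relatively open subset of the nonnegative tensors.
\end{lemma}

\begin{proof}
If $|\Q|=\W$ and $\Q y^d=0$, then no row of $\W$ is dominated at $|y|$, by the triangle inequality. Conversely, nonnegative numbers none of which exceeds the sum of the others are the side lengths of a closed, possibly degenerate, plane polygon. So if no row is dominated at $x$, phases can be chosen row by row to make $x$ a null vector. Openness follows from the compactness of $\Delta$.
\end{proof}

\begin{lemma}\label{le:rules}
Fix $i$ and $t$. The set of pairs $(\W,x)$ with $h_{it}(\W,x)>0$ is closed under each of the following operations:
\begin{enumerate}
\item[(a)] passing to $(\W^{[p]},x^{[p]})$ with $p\ge1$;
\item[(b)] decreasing, to nonnegative values, coordinates of $x$ whose indices do not occur in $t$;
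\item[(c)] taking entrywise weighted geometric means of finitely many pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
The condition says that $w_{it}x^t>0$ and that the ratios $w_{it'}x^{t'}/(w_{it}x^t)$, $t'\ne t$, have sum less than $1$. Operations (a) and (b) increase no ratio. For (c), apply the arithmetic--geometric mean inequality to each ratio.
\end{proof}

Call a continuous map $g:\Delta\to\R^n$ \emph{admissible} if it never takes the value $0$ and has a nonpositive component at each point of $\partial\Delta$. Then $g/\|g\|_1$ maps $\Delta$ to the $(n-1)$-sphere $\{y:\|y\|_1=1\}$, and the image of $\partial\Delta$ misses the point $(1/n,\ldots,1/n)$. Let $\deg g\in\mathbb Z_2$ be the Brouwer degree modulo $2$ at that point. It is invariant under homotopies through admissible maps. If it equals $1$, then $g(x)>0$ for some $x>0$.

A transversal $\tau$ is \emph{full} if each $j\in N$ occurs in one of its positions. If $\W$ is regular and $\tau$ is full, then $h_\tau(\W,\cdot)$ is admissible. Indeed, at a point of $\partial\Delta$ some $x^{t_i}$ vanishes. Moreover, a zero of $h_\tau(\W,\cdot)$ would be a null vector of the tensor obtained from $\W$ by negating the entries $w_{it_i}$.

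\begin{definition}
The \emph{signature} $S(\W)$ of a regular tensor $\W$ is the set of full transversals $\tau$ with $\deg h_\tau(\W,\cdot)=1$.
\end{definition}

Every member of $S(\W)$ is dominant for $\W$, and $S$ is locally constant on the set of regular tensors. In particular, it is unchanged by positive scaling of rows. By Lemmas \ref{le:polygon} and \ref{le:rules}(a), the tensors $\W^{[p]}$, $1\le p\le2$, are regular whenever $\W$ is. Hence
\begin{equation}\label{eq:square}
S(\W^{[2]})=S(\W).
\end{equation}
The next lemma is proved by a nerve argument of Knaster--Kuratowski--Mazurkiewicz type.

\begin{lemma}\label{le:nerve}
Let $\W$ be regular. Then $S(\W)\ne\emptyset$, and every nonnegative tensor $\V$ for which all members of $S(\W)$ are dominant is regular.
\end{lemma}

\begin{proof}
Homology is taken with coefficients in $\mathbb Z_2$. Let $X$ be the simplicial complex whose vertices are the pairs $(i,t)$ and whose simplices are the nonempty sets of vertices from distinct rows. It has dimension $n-1$, and its top simplices are the transversals. For a simplex $\alpha$, let $J(\alpha)$ be the set of indices occurring in its positions. The simplices with $J(\alpha)\ne N$ form a subcomplex $X_0$.

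At most one position dominates a given row at a given point. By Lemma \ref{le:polygon}, there is therefore a continuous map $\nu:\Delta\to X$ whose barycentric coordinates are proportional to $\max\{h_{it}(\W,x),0\}$. If $\alpha$ is the smallest simplex containing $\nu(x)$, then $J(\alpha)$ lies in the support of $x$. In particular, $\nu(\partial\Delta)\subseteq X_0$.

Since $\dim X=n-1$, the class $\nu_*[\Delta]\in H_{n-1}(X,X_0)$ is represented by a unique relative cycle $c$, which is a sum of full transversals. The coefficient of $\tau$ in $c$ is the degree of $\nu$ at the barycenter of $\tau$. The preimage of the interior of $\tau$ is $\{x:h_\tau(\W,x)>0\}$, and there $\nu=h_\tau/\|h_\tau\|_1$. Thus
\[
c=\sum_{\tau\in S(\W)}\tau .
\]

Using the barycentric subdivision, write $p\in X$ as $\sum_{l=0}^k\lambda_l\hat\alpha_l$. Here $\alpha_0\subset\cdots\subset\alpha_k$ are simplices with barycenters $\hat\alpha_l$, and the $\lambda_l$ are positive with sum $1$. Put
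\[
\mu(p)=\sum_l\lambda_l\mathbf 1_{J(\alpha_l)}\in[0,1]^n,\qquad \phi(p)=\mu(p)/\|\mu(p)\|_1 .
\]
The vector $\mu(p)$ is continuous in $p$, equals $1$ on $J(\alpha_0)$, and has support $J(\alpha_k)$. So $\phi$ maps $(X,X_0)$ to $(\Delta,\partial\Delta)$. The support of $\phi(\nu(x))$ lies in that of $x$, so the linear homotopy from $\phi\nu$ to the identity preserves $\partial\Delta$. Therefore $\phi_*c=[\Delta]\ne0$, and $S(\W)\ne\emptyset$.

Now let $Y$ be the subcomplex generated by $S(\W)$. For each simplex $\alpha$ of $Y$, the hypothesis on $\V$ provides $x(\alpha)>0$ with $h_{it}(\V,x(\alpha))>0$ for all $(i,t)\in\alpha$. For $p\in Y$, let $\psi(p)\in\Delta$ be proportional to the vector with coordinates
\[
\mu_j(p)\prod_l x_j(\alpha_l)^{\lambda_l},\qquad j\in N.
\]
The map $\psi$ is continuous, and $\psi(p)$ has the same support as $\phi(p)$. Hence $\psi$ and $\phi$ are homotopic as maps $(Y,Y\cap X_0)\to(\Delta,\partial\Delta)$, and $\psi_*c=[\Delta]$. It follows that $\psi$ omits no interior point of $\Delta$. Its image is compact, so it is onto.

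By Lemma \ref{le:rules}(b) and (c), $h_{it}(\V,\psi(p))>0$ for every $(i,t)\in\alpha_0$. Lemma \ref{le:polygon} now shows that $\V$ is regular.
\end{proof}

\begin{proposition}\label{pr:chamber}
Let $\A_u$ and $\A_v$ be regular. Then $u$ and $v$ lie in the same chamber if and only if $S(\A_u)=S(\A_v)$. If this holds and $u,v>0$, the chamber contains $u^{[1-\theta]}\circ v^{[\theta]}$ for $0\le\theta\le1$. In particular, $\kappa(\A)$ is the number of distinct signatures of the regular tensors $|z\I-\A|$.
\end{proposition}

\begin{proof}
The signature is constant on a chamber, since it is locally constant. Conversely, suppose that the signatures agree. Chambers are relatively open, so we may assume $u,v>0$. By Lemma \ref{le:rules}(c), all members of the common signature remain dominant along the path $u^{[1-\theta]}\circ v^{[\theta]}$. By Lemma \ref{le:nerve}, all tensors along this path are regular.
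\end{proof}

The convexity in Proposition \ref{pr:chamber} is an instance of the convexity of the complementary components of an amoeba \cite[Chapter 6]{GKZ}. We next locate the permutations among the signatures.

\begin{proposition}\label{pr:perm}
A permutation $\pi$ is dominant for a nonnegative tensor $\W$ if and only if $\W$ is regular and $S(\W)=\{\pi\}$. Every regular semi-symmetric tensor has a signature of this form.
\end{proposition}

\begin{proof}
Suppose that $h_\pi(\W,x)>0$ with $x>0$. Any $y\in\Delta$ can be rescaled so that $y\le x$ and $y_j=x_j$ for some $j$. By Lemma \ref{le:rules}(b), row $\pi^{-1}(j)$ is dominated at $y$. Thus $\W$ is regular. Now shrink all entries outside $\pi$ to zero. The permutation stays dominant, so the tensor stays regular and its signature does not change. At the end $\pi$ is the only dominant transversal, whence $S(\W)=\{\pi\}$. The converse is immediate.

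If $\W$ is semi-symmetric, a position $t$ not of the form $(j,\ldots,j)$ never dominates, because a rearrangement $t'\ne t$ contributes an equal term. So every dominant full transversal is a permutation. Since $S(\W)\ne\emptyset$ for regular $\W$, the first assertion applies.
\end{proof}

Consequently each $\Gamma^\pi(\A)\ne\C$, and in particular $\Gamma^R(\A)$, occurs in \eqref{eq:int}. If $\A$ is semi-symmetric, then $\kappa(\A)$ is the number of nontrivial permutations, and
\begin{equation}\label{eq:semi}
\sigma(\Omega(\A))=\bigcap_{\pi\ \mathrm{nontrivial}}\Gamma^\pi(\A).
\end{equation}

\section{An upper bound for $\kappa(\A)$}

By Section 2, bounding $\kappa(\A)$ amounts to counting signatures. We identify $z=\xi+\mathbf i\eta$ with $(\xi,\eta)\in\R^2$. For a real polynomial $P(\xi,\eta)$, let $Z(P)$ be its real zero set. The connected components of $\R^2\setminus Z(P)$ are the \emph{cells} of $P$. A \emph{sign tensor} is a tensor with entries $\pm1$.

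Four lemmas are needed. The first says that a change of signature produces real null vectors for many choices of signs.

\begin{lemma}\label{le:sign}
Let $\W(\theta)$, $0\le\theta\le1$, be a continuous path of nonnegative tensors whose endpoints are regular and have different signatures. Then, for a fraction at least $2^{-n}$ of all sign tensors $\eps$, some $\eps\circ\W(\theta)$ has a null vector in $\Delta$.
\end{lemma}

\begin{proof}
Choose $\tau=(t_1,\ldots,t_n)$ lying in exactly one of the two signatures. Fix all signs $\eps_{it}$ with $t\ne t_i$ arbitrarily. It suffices to show that one of the $2^n$ choices of the remaining signs works. Define $g^\theta:\Delta\to\R^n$ by
\[
g^\theta_i(x)=w_{it_i}(\theta)x^{t_i}-\Big|\sum_{t\ne t_i}\eps_{it}w_{it}(\theta)x^t\Big| .
\]
If $g^\theta(x)=0$, the remaining signs can be chosen to make $x$ a null vector of $\eps\circ\W(\theta)$.

Suppose that this never happens. Since $\tau$ is full, every $g^\theta$ is admissible, so $\deg g^0=\deg g^1$. For $\theta\in\{0,1\}$, move the fixed signs continuously to $1$ through complex numbers of modulus one. The map stays admissible, since a zero would yield a tensor with moduli $\W(\theta)$ that has a null vector. At the end the map is $h_\tau(\W(\theta),\cdot)$. Thus $\deg h_\tau(\W(0),\cdot)=\deg h_\tau(\W(1),\cdot)$, contrary to the choice of $\tau$.
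\end{proof}

The determinant $\det\Q$ is the resultant of the $n$ forms $(\Q x^d)_i$. It is a homogeneous polynomial of degree $D$ in the entries of $\Q$, has integer coefficients, and is irreducible over $\C$. It vanishes exactly when $\Q$ has a null vector, and it equals $\prod_iq_{i\cdots i}^{\,d^{n-1}}$ for diagonal $\Q$; see \cite[Chapter 13]{GKZ}.

A \emph{quadratic family} is a tensor $\V(z)$ whose entries are real polynomials of degree at most $2$ in $(\xi,\eta)$. These families form a finite-dimensional real vector space.

\begin{lemma}\label{le:generic}
Let $m\ge3$. All $\V$ in an open dense set of quadratic families have the following properties. The polynomial $F(z)=\det\V(z)$ is nonzero. There is a set $B\subset\R^2$ with $|B|\le6D^2$ such that, for $z\in Z(F)\setminus B$, the null vector of $\V(z)$ is unique up to scaling and has no zero coordinate. When normalized by $x_1=1$, this vector is real and continuous in $z$.
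\end{lemma}

\begin{proof}
Let $\mathcal P$ be the complexification of the space of quadratic families, and let $(\xi,\eta)$ range over $\C^2$. Evaluation at any point is a surjective linear map $\mathcal P\to\C^{[m,n]}$.

The polynomial $G=\partial\det/\partial q_{1\cdots1}$ is nonzero and coprime to $\det$. Hence the variety defined in $\mathcal P\times\C^2$ by
\begin{equation}\label{eq:bad1}
\det\V(\xi,\eta)=G(\V(\xi,\eta))=0
\end{equation}
has dimension at most $\dim\mathcal P$. For $j\in N$, consider also the variety in $\mathcal P\times\C^2\times\mathbb P^{n-1}$ defined by
\begin{equation}\label{eq:bad2}
\V(\xi,\eta)x^d=0,\qquad x_j=0 .
\end{equation}
For fixed $(\xi,\eta)$ and $x$, there are $n$ independent linear conditions on $\V$. So this variety has dimension $\dim\mathcal P+2+(n-2)-n=\dim\mathcal P$.

Thus, for $\V$ outside a proper algebraic subset of $\mathcal P$, all these systems have finitely many solutions, and $\det\V(0)\ne0$. The real families outside that subset form an open dense set.

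Fix such a family. By B\'ezout's theorem, \eqref{eq:bad1} has at most $4D^2$ solutions. After homogenization, \eqref{eq:bad2} consists of $n$ equations of bidegree $(2,d)$ on $\mathbb P^2\times\mathbb P^{n-2}$. By the multihomogeneous B\'ezout theorem \cite{MS}, such a system has at most $4\binom n2d^{n-2}$ isolated solutions. Let $B$ consist of the real points $(\xi,\eta)$ that occur in a solution of \eqref{eq:bad1} or, for some $j$, of \eqref{eq:bad2}. Since $d\ge2$, we have $n-1\le d^n$, and so
\[
|B|\le4D^2+2n^2(n-1)d^{n-2}\le6D^2 .
\]

Let $z\in Z(F)\setminus B$, and let $x$ be a null vector of $\Q=\V(z)$. No coordinate of $x$ vanishes. The linear space $\{\Q':\Q'x^d=0\}$ contains $\Q$, and $\det$ vanishes on it. So the gradient of $\det$ at $\Q$ is a combination of the $n$ linear forms that define this space. That is, $(\partial\det/\partial q_{it})(\Q)=\lambda_ix^t$ for some $\lambda\in\C^n$. As $G(\Q)\ne0$, we get
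\[
\frac{x_j}{x_1}=\frac{1}{G(\Q)}\,\frac{\partial\det}{\partial q_{1j1\cdots1}}(\Q),
\]
which proves the remaining assertions.
\end{proof}

\begin{lemma}\label{le:arcs}
Let $F$ and $P$ be nonzero real polynomials of degrees at most $a$ and $b$, and let $B\subset\R^2$ be finite. There is a finite set $B'\supseteq B$ such that $Z(F)\setminus(Z(P)\cup B')$ has at most $2a^2+ab+|B|$ connected components.
\end{lemma}

\begin{proof}
We may assume that $F$ is nonconstant, square-free and coprime to $P$. After a linear change of coordinates, we may also assume that it is monic in $\eta$. Then $F$ and $F_\eta$ are coprime. Let $B_0$ be the finite set of their common real zeros. The components of $Z(F)\setminus B_0$ are arcs, each of which is a graph over an open interval of the $\xi$-axis.

At most $a$ arcs extend to $\xi=-\infty$. Every other arc has a left endpoint $(\xi_0,\eta_0)\in B_0$. If $\eta_0$ has multiplicity $\mu\ge2$ as a root of $F(\xi_0,\cdot)$, then at most $\mu\le2(\mu-1)$ arcs start there. The intersection multiplicity of $F$ and $F_\eta$ at that point is at least $\mu-1$. By B\'ezout's theorem there are at most $a+2a(a-1)\le2a^2$ arcs.

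Removing $B$ and the at most $ab$ points of $Z(F)\cap Z(P)$ adds at most one component per point. Take $B'=B\cup B_0$.
\end{proof}

For the fourth lemma we quote two results. The first is the partitioning theorem of Guth and Katz \cite{GK}, in the form of \cite[Theorem 2.6]{KMS}. There is an absolute constant $c_0\ge1$ such that, for $K$ points in the plane and $1<r\le K$, some nonzero polynomial of degree at most $c_0\sqrt r$ has at most $K/r$ of the points in each cell. The second is that a polynomial of degree $b\ge1$ has at most $24b^2$ cells; see \cite{Wa} and \cite[Lemma 6.2]{KMS}. Put $c_1=54c_0^2$.

\begin{lemma}\label{le:partition}
Let $O_1,\ldots,O_K$ be disjoint nonempty open subsets of $\R^2$, where $K>c_1$. There is a nonzero polynomial $P$ of degree at most $\sqrt K$ such that at least $K/(2c_1)$ cells of $P$ each meet two or more of these sets.
\end{lemma}

\begin{proof}
Choose one point in each set, with all $2K$ coordinates algebraically independent over $\mathbb Q$. Apply the partitioning theorem with $r=K/c_1$. It gives a polynomial $P$ of degree $b\ge1$, with $b^2\le K/54$, that has at most $c_1$ of the points in each cell.

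By algebraic independence, the matrix of values of the monomials of degree at most $b$ at any $\binom{b+2}2$ of the points is nonsingular. So fewer than $\binom{b+2}2\le3b^2$ points lie on $Z(P)$. At most $24b^2$ points are alone in their cells. Hence at least $K-27b^2\ge K/2$ points share a cell with another point, and they occupy at least $K/(2c_1)$ cells.
\end{proof}

\begin{proposition}\label{pr:count}
There is an absolute constant $C$ with the following property. If a quadratic family $\W(z)$ is nonnegative for all $z$, then its regular members have at most $CD^2$ distinct signatures.
\end{proposition}

\begin{proof}
Suppose that $K$ signatures occur. We may assume $K>c_1$.

If $m\ge3$, we first perturb the family. Add a small positive multiple of $1+\xi^2+\eta^2$ to every entry. All sufficiently small further perturbations of the coefficients then leave the entries positive on the whole plane. Choose one for which Lemma \ref{le:generic} applies to $\eps\circ\W$ for each of the finitely many sign tensors $\eps$, and call the exceptional sets $B_\eps$. The $K$ signatures still occur, because regularity is an open condition and $S$ is locally constant. If $m=2$, we make no perturbation and put $B_\eps=\emptyset$.

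Each of the $K$ signatures occurs on a nonempty open subset of the plane. By Lemma \ref{le:partition}, there is a polynomial $P$ of degree at most $\sqrt K$ with $M\ge K/(2c_1)$ cells in each of which two different signatures occur.

The polynomials $F_\eps(z)=\det(\eps\circ\W(z))$ have degree at most $2D$, and they do not vanish where $\W(z)$ is regular. Lemma \ref{le:arcs} gives finite sets $B'_\eps\supseteq B_\eps$ such that the number $\beta_\eps$ of components of
\[
Z_\eps=Z(F_\eps)\setminus(Z(P)\cup B'_\eps)
\]
satisfies
\begin{equation}\label{eq:upper}
\beta_\eps\le14D^2+2D\sqrt K .
\end{equation}

Inside each of the $M$ cells, choose a path whose endpoints are regular with different signatures, and which avoids the finite set $\bigcup_\eps B'_\eps$. This is possible because a plane domain stays path-connected when finitely many points are removed. We claim that, for uniformly random $\eps$,
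\begin{equation}\label{eq:lower}
\mathbb E\,\beta_\eps\ge M/2 .
\end{equation}

\emph{Case $m=2$.} If $\pi$ is dominant for a matrix $W$, then shrinking the other entries to zero keeps $\eps\circ W$ nonsingular. Hence
\begin{equation}\label{eq:detsign}
\operatorname{sign}\det(\eps\circ W)=\operatorname{sgn}(\pi)\prod_{i\in N}\eps_{i\pi(i)} .
\end{equation}
By Proposition \ref{pr:perm}, the endpoints of a chosen path have different dominant permutations. So $F_\eps$ has opposite signs at these endpoints with probability $1/2$, and in that event the path meets $Z_\eps$. Paths in different cells meet different components of $Z_\eps$. This proves \eqref{eq:lower}.

\emph{Case $m\ge3$.} By Lemma \ref{le:generic}, the normalized null vector has a constant sign pattern $\delta\in\{\pm1\}^n$, with $\delta_1=1$, on each component of $Z_\eps$. Label the component by its cell and by $\delta$.

Fix one of the $M$ cells. By Lemma \ref{le:sign}, with probability at least $2^{-n}$ there is a nonnegative null vector somewhere on its path. Now $x$ is a null vector of $\eps\circ\W(z)$ if and only if $\delta\circ x$ is a null vector of $\eps'\circ\W(z)$, where $\eps'_{it}=\eps_{it}\delta^t$. The map $\eps\mapsto\eps'$ is a bijection, and the path avoids all exceptional sets. So, for each of the $2^{n-1}$ patterns $\delta$, a component labeled by this cell and $\delta$ exists with probability at least $2^{-n}$. Summing over the labels gives $\mathbb E\,\beta_\eps\ge M2^{n-1}2^{-n}$, which is \eqref{eq:lower}.

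Combining \eqref{eq:upper} and \eqref{eq:lower}, we obtain $K/(4c_1)\le14D^2+2D\sqrt K$. Hence $\sqrt K/D$ is bounded by an absolute constant.
\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that every $\A\in\C^{[m,n]}$ satisfies
\[
\kappa(\A)\le Cn^2(m-1)^{2n-2}.
\]
If $\A$ is semi-symmetric, and in particular if it is a matrix, then $\A$ has at most $Cn^2$ nontrivial permutations, and $\sigma(\Omega(\A))$ is the intersection of the corresponding sets $\Gamma^\pi(\A)$.
\end{theorem}

\begin{proof}
The tensors $|z\I-\A|^{[2]}$ form a nonnegative quadratic family. By \eqref{eq:square}, every signature of a regular tensor $|z\I-\A|$ occurs in this family. Propositions \ref{pr:chamber} and \ref{pr:count} give the first assertion.

Let $\A$ be semi-symmetric, and let $A$ be the matrix $(a_{ij\cdots j})$. Suppose that $h_\pi(|z\I-\A|,x)>0$. Dropping the terms at positions not of the form $(j,\ldots,j)$ gives $h_\pi(|zI-A|,x^{[d]})>0$. So each permutation that is nontrivial for $\A$ is nontrivial for $A$. Apply the first assertion to $A$ and use \eqref{eq:semi}.
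\end{proof}

\section{Sharpness and the effect of symmetry}

We now examine how large $\kappa(\A)$ can be for semi-symmetric, general and symmetric tensors, in that order.

\begin{theorem}\label{th:lowmatrix}
Let $m,n\ge2$ and $k=\lfloor n/2\rfloor$. Some semi-symmetric $\A\in\C^{[m,n]}$ has at least $k^2-k+2$ nontrivial permutations.
\end{theorem}

\begin{proof}
Put $c_j=\frac12e^{2\pi\mathbf ij/k}$. For $H>0$, let $A$ be the direct sum of the blocks
\[
\begin{pmatrix}c_j&\sqrt H\\ \sqrt H&H\end{pmatrix},\qquad j=1,\ldots,k,
\]
together with a block $(H)$ if $n$ is odd. In block $j$ of $|zI-A|$, the transposition is dominant if $|z-c_j||z-H|<H$, and the identity is dominant if $|z-c_j||z-H|>H$. Fix $z$ off the unit circles centered at the $c_j$. For all large $H$, the permutation that transposes exactly the blocks with $|z-c_j|<1$ is then dominant.

For $z=re^{\mathbf i\theta}$ with $r>0$, the condition $|z-c_j|<1$ reads
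\[
\cos(\theta-2\pi j/k)>r-\frac3{4r}.
\]
The right side takes every real value. So every cyclic interval of $\{1,\ldots,k\}$, including the empty and the full one, is the set of transposed blocks for some such $z$. There are $k(k-1)+2$ intervals, and one large $H$ serves them all.

Finally, put $a_{ij\cdots j}=A_{ij}$ and let all other entries be zero. This tensor is semi-symmetric and has the same nontrivial permutations as $A$.
\end{proof}

A \emph{hole} of a compact plane set is a bounded component of its complement. The sets $\C\setminus\Gamma^{\mathfrak c}(\A)$ are open and disjoint, so $\sigma(\Omega(\A))$ has at least $\kappa(\A)-1$ holes.

\begin{theorem}\label{th:lowtensor}
Let $m\ge3$ and $n\ge4$. Some $\A\in\C^{[m,n]}$ satisfies
\[
\kappa(\A)-1\ge\frac{d^{\,2n-8}}{n^2}=\frac{D^2}{n^4d^6}.
\]
In particular, $\sigma(\Omega(\A))$ has at least this many holes.
\end{theorem}

\begin{proof}
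Let $k=n-3$. For $s=(s_1,\ldots,s_k)\in\{1,\ldots,d\}^k$, put
\[
|s|=\sum_js_j,\qquad \rho(s)=\exp\Big(\frac12\sum_js_j(d+1)^{-j}\Big).
\]
The numbers $\rho(s)$ are distinct and lie in $(1,2)$. Since $|s|$ takes at most $kd$ values, there is an integer $p$ for which $R=\{\rho(s):|s|=p\}$ has $L\ge d^{k-1}/k$ elements. Let $U$ consist of one point from each of the $L+1$ components of $(1,2)\setminus R$.

For a large parameter $\Lambda$, define
\[
r_{jl}=\Lambda^l\exp\big(\tfrac12l(d+1)^{-j}\big)\quad(1\le l\le d),\qquad
b_{jl}=\prod_{l<l'\le d}r_{jl'}\quad(0\le l\le d).
\]
Name the $n$ variables $y_0,\ldots,y_k,x_1,x_2$. For $u\in(1,2)^2$, let $\W(u)$ be the nonnegative tensor whose rows, in this order, are the forms
\begin{align*}
f_0&=y_0^{d-2}(y_0^2+y_0x_1+y_0x_2+\Lambda x_1x_2),\\
f_j&=\sum_{l=0}^db_{jl}\,y_j^l\,y_{j-1}^{d-l}\qquad(1\le j\le k),\\
g_i&=x_i^{d-1}(u_ix_i+\Lambda^{-p}y_k)\qquad(i=1,2).
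\end{align*}
Each monomial is placed in a single position. The diagonal of $\W(u)$ is $(1,\ldots,1,u_1,u_2)$.

We first examine $f_j$ when $y_{j-1}>0$. If $y_j=0$, the term with $l=0$ dominates. Otherwise put $v=y_j/y_{j-1}$. The ratio of term $l$ to term $l-1$ is $v/r_{jl}$. If $v=r_{jl}$, these two terms are equal and largest, so no term dominates. In general, choose $r_{jl}$ nearest to $v$ on the logarithmic scale. Consecutive $r_{jl}$ differ by a factor of at least $\Lambda$. So the terms other than $l-1$ and $l$ have sum $O(\Lambda^{-1/2})$ times the larger of these two. Therefore
\begin{equation}\label{eq:roots}
\text{if no term of $f_j$ dominates, then } y_j/y_{j-1}=r_{jl}(1+o(1))\text{ for some }l.
\end{equation}
Here and below, $o(1)$ refers to $\Lambda\to\infty$ and is uniform in the variables.

\emph{If $u_1\in R$ or $u_2\in R$, then $\W(u)$ is not regular.} Say $u_1=\rho(s)$ with $|s|=p$. Take $y_0=1$, $y_j=r_{js_j}y_{j-1}$, $x_1=1$ and $x_2=0$. Then $\Lambda^{-p}y_k=u_1$, and no row is dominated.

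\emph{If $\Lambda$ is large, then $\W(u)$ is regular for all $u\in U^2$.} Suppose that no row is dominated at some nonzero nonnegative vector. If $y_0=0$, the rows $f_1,\ldots,f_k,g_1,g_2$ successively force all other variables to vanish. So we may take $y_0=1$. By \eqref{eq:roots}, there is an $s$ with
\[
\Lambda^{-p}y_k=\Lambda^{|s|-p}\rho(s)(1+o(1)).
\]
Row $g_i$ forces $x_i=0$ or $x_i=\Lambda^{-p}y_k/u_i$. There are three cases.
\begin{itemize}
\item If $x_1=x_2=0$, then $y_0^d$ dominates $f_0$.
\item If $x_1,x_2>0$, then $f_0$ is dominated by its first term when $|s|<p$, and by its last term when $|s|\ge p$.
\item If exactly one $x_i$ is positive, then $f_0$ forces $x_i=1$. Hence $|s|=p$ and $u_i=\rho(s)(1+o(1))$. This is impossible for large $\Lambda$, since $U$ and $R$ are disjoint finite sets independent of $\Lambda$.
\end{itemize}
Each case gives a contradiction, which proves regularity. Fix such a $\Lambda$.

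The path of geometric means between two points of $U^2$ contains a point with a coordinate in $R$. By Proposition \ref{pr:chamber}, the $(L+1)^2$ tensors $\W(u)$, $u\in U^2$, therefore have distinct signatures.

Obtain $\A$ from $\W(u)$ by multiplying the rows $f_0,\ldots,f_k$ by $H>0$ and replacing the diagonal entries $u_1,u_2$ by $0,1$. For every $u\in U^2$ there is a point $z$ with $|z|=u_1$ and $|z-1|=u_2$. After its first $k+1$ rows are divided by $H$, the tensor $|z\I-\A|$ tends to $\W(u)$ as $H\to\infty$. For large $H$, all $(L+1)^2$ signatures thus occur. Hence $\kappa(\A)-1\ge L^2\ge d^{2n-8}/n^2$.
\end{proof}

\begin{theorem}\label{th:sym}
If $m\ge3$ and $\A\in\C^{[m,n]}$ is symmetric, then $\kappa(\A)=1$ and $\sigma(\Omega(\A))=\Gamma^R(\A)$. Here, as always, the members of $\Omega(\A)$ need not be symmetric.
\end{theorem}

\begin{proof}
By \eqref{eq:semi}, it suffices to show that only the identity permutation can be dominant for a symmetric $\W\ge0$. Suppose that $h_\pi(\W,x)>0$ with $x>0$, and put
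\[
\omega_i=w_{i\pi(i)\cdots\pi(i)}\,x_ix_{\pi(i)}^d>0 .
\]
Let $j=\pi(i)\ne i$. Since $d\ge2$, none of the $d$ rearrangements of $(i,j,\ldots,j)$ is the dominating position $(\pi(j),\ldots,\pi(j))$ of row $j$. By symmetry, each of them contributes $\omega_i/x_j$ to that row. Hence $\omega_{\pi(i)}>d\,\omega_i$. This cannot hold all the way around a cycle of $\pi$.
\end{proof}

\section{A procedure for finding the permutations}

Theorem \ref{th:main} does not say which permutations to use. In this section $\A$ is semi-symmetric, with entries in $\mathbb Q(\mathbf i)$. Let $A=(a_{ij\cdots j})$ and
\[
W(z)=(w_{ij}(z))=|zI-A|^{[2]}.
\]
The entries of $W$ lie in $\mathbb Q[\xi,\eta]$.

\medskip\noindent\textbf{Procedure.}

\emph{Step 1.} Compute $F=\det W$. For all $i,j\in N$, compute the determinant $F_{ij}$ of the matrix obtained from $W$ by negating its $(i,j)$ entry.

\emph{Step 2.} List the sign vectors taken by these $n^2+1$ polynomials on $\R^2$. Whenever a sign vector makes $\{(i,j):FF_{ij}<0\}$ the graph of a permutation, record that permutation.

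\emph{Step 3.} For each recorded $\pi$, form the matrix with $(i,i)$ entry $w_{i\pi(i)}(z)$ and with $(i,j)$ entry $-w_{i\pi(j)}(z)$ for $j\ne i$. Keep $\pi$ if there is a point $z$ at which all leading principal minors of this matrix are positive. Output the set $\Pi$ of permutations kept.

\begin{theorem}
For a semi-symmetric $\A$ with entries in $\mathbb Q(\mathbf i)$, the procedure runs in time polynomial in $n$ and the bit size of $A$. Its output satisfies
\[
|\Pi|\le Cn^2,\qquad \sigma(\Omega(\A))=\bigcap_{\pi\in\Pi}\Gamma^\pi(\A).
\]
\end{theorem}

\begin{proof}
A real matrix with nonpositive off-diagonal entries maps some positive vector to a positive vector if and only if all its leading principal minors are positive \cite[Chapter 6]{BP}. So Step 3 tests whether $\pi$ is dominant for some $W(z)$. By \eqref{eq:detsign}, every such permutation is recorded in Step 2. Thus $\Pi$ is exactly the set of these permutations, and $|\Pi|\le Cn^2$ by Propositions \ref{pr:perm} and \ref{pr:count}.

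As in the proof of Theorem \ref{th:main}, a permutation that is nontrivial for $\A$ is nontrivial for $A$. By Lemma \ref{le:rules}(a), it lies in $\Pi$. The formula now follows from \eqref{eq:semi}.

All determinants involved have degree at most $2n$ in two variables, so they can be computed in polynomial time by interpolation. When the number of variables is fixed, the sign vectors taken by a family of rational polynomials can be listed in time polynomial in their number, degrees and bit sizes \cite[Chapter 13]{BPR}. This covers Step 2, and also each of the polynomially many tests in Step 3.
\end{proof}

\section{Conclusions}

The number of sets needed in the exact formula \eqref{eq:int} is at most quadratic in the degree of the characteristic polynomial. Its maximum is $\Theta(n^2)$ for matrices and for semi-symmetric tensors of any order. For each fixed $m\ge3$, its maximum is $(m-1)^{2n+O(\log n)}$ over all tensors and $1$ over symmetric tensors. We have not tried to optimize $C$, and for general tensors a factor of order $n^4(m-1)^6$ separates our two bounds.

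Theorem \ref{th:main} counts inclusion sets and gives no upper bound on the number of holes, since the complement of a single $\Gamma^\pi(\A)$ may be disconnected. We do not know whether, for an $n\times n$ matrix $A$, the number of holes of $\sigma(\Omega(A))$ is bounded by a polynomial in $n$.

\end{document}
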